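# Joint Calibration of Eigenvector-Assisted Generalized Posteriors for Signal-Plus-Noise Matrix Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Wu (2022) attach a generalized posterior to each row of a low-rank factor, using one of three criterion functions, and take the product as the joint posterior. For a single row the three criteria are asymptotically equivalent. We ask when the joint credible set covers all $n$ rows at once with its nominal probability. The answer separates the criteria according to the signal strength $n\rho_n$. Under a nondegeneracy condition, the M and GMM posteriors are calibrated if and only if $n\rho_n\gg\log^3n$, and the exponentially tilted empirical likelihood (ETEL) posterior if and only if $n\rho_n\gg\log^2n$. We compute the limiting coverage at each threshold and show that it is zero below. Replacing ETEL by empirical likelihood restores calibration whenever $n\rho_n\gg\log n$, without sample splitting. For efficiently weighted random dot product graphs, ETEL also reaches $\log n$ in degree-corrected block models, but needs $\log^2n$ whenever the limiting latent distribution is not of that form.

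*Keywords:* Bernstein–von Mises theorem, eigenvector-assisted estimating equation, exponential tilting, simultaneous coverage, sparse random graphs

## 1 Introduction

### 1.1 Background

Networks and partially observed tables are often modeled as a low-rank matrix $\rho_nXX^\top$ plus independent noise. Row $i$ of $X$ describes unit $i$. The quantity $n\rho_n$, which is the order of the expected degree in a network, measures how much information the data hold about that row.

Xie and Wu (2022) quantify the uncertainty about a row without a likelihood. They insert the leading eigenvectors into a weighted estimating equation and turn the equation into a generalized posterior. They offer three criteria for this purpose: an M-criterion, a generalized method of moments (GMM) criterion, and an exponentially tilted empirical likelihood (ETEL) criterion. Under an information equality, all three give the same Gaussian limit and correct coverage for a fixed row.

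### 1.2 Overview

An analyst who scans all rows needs credible sets that hold simultaneously. The joint posterior is a product, so it suggests giving each row a set of mass $(1-\alpha)^{1/n}$. We determine when these sets cover all rows with probability tending to $1-\alpha$. For bounded entries and $n\rho_n\gg\log n$, the findings are as follows.

(a) All row posteriors satisfy a Bernstein–von Mises theorem uniformly over the rows. For every criterion, the credible sets agree with the same ellipsoids up to a dilation by $1+o(1)$.

(b) Their joint coverage differs nonetheless. The threshold for $n\rho_n$ is $\log^3n$ for the M and GMM criteria and $\log^2n$ for ETEL. We give the limiting coverage at the threshold, and below it the coverage tends to zero.

(c) Empirical likelihood (EL), applied to the same estimating equation, is calibrated throughout the range and for every weight function. This holds although the eigenvectors and the weights are computed from the row being assessed.

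(d) Efficiently weighted graphs have two structural exceptions to (b). ETEL is calibrated throughout the range in degree-corrected block models. Also, the M and GMM criteria each have an efficient weight that removes the obstruction at $\log^3n$ for all latent configurations.

### 1.3 Related work

Row-wise theory for eigenvectors was developed by Cape et al. (2019) and Abbe et al. (2020), and we borrow the leave-one-out idea from the latter. Xie (2021) proved Berry–Esseen bounds under weak signals, and Xie and Zhang (2024) obtained Edgeworth expansions. Wu and Xie (2022) proved a Bernstein–von Mises theorem for a surrogate Bernoulli likelihood, and Xie and Huang (2026) give vertex-level confidence ellipsoids in multilayer models. These results control absolute errors at fixed levels, whereas joint coverage depends on relative errors at level $1/n$. The closest simultaneous result is the Gumbel limit of Chang and Cape (2025) for the largest row error of singular vectors. It assumes Gaussian noise and does not concern posteriors.

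For independent samples, Fan et al. (2007) showed that normal calibration of $N$ simultaneous $t$-tests requires $\log^3N$ to be small relative to the sample size. Their critical-case formula contains a hyperbolic cosine of the skewness. Our formula for the M and GMM criteria is its multivariate counterpart, with additional terms created by the data-dependent weights.

Generalized posteriors go back at least to Chernozhukov and Hong (2003). EL is due to Owen (see Owen, 1990), its Bayesian use to Lazar (2003), and ETEL to Schennach (2005). Kitamura (2001) proved the optimality of EL at the level of exponential rates, and Camponovo and Otsu (2011) showed that ETEL, unlike EL, is not Bartlett correctable. Our tail calculation uses two earlier ideas: Mykland's (1995) reading of EL as a parametric likelihood ratio, and the large-deviation analysis of such ratios by Woodroofe (1978). Here they must be carried out with moment functions that depend on the whole data matrix, and jointly with the terms that separate the criteria.

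### 1.4 Organization

Section 2 states the model, and Section 3 defines the joint credible sets. Section 4 contains the results, Section 5 evaluates them in two examples, and Section 6 lists what remains open. All proofs are in the Supplementary Material.

**Notations.** We write $\rho=\rho_n$ and
$$m=n\rho,\qquad \epsilon=\sqrt{(\log n)/m},\qquad \tau=\sqrt{2\log n}.$$
The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $C$ is a constant that may change from line to line. The relation $a_n\gg b_n$ means $a_n/b_n\to\infty$. The integral $\int_{\mathbb S}\cdot\,du$ refers to the uniform probability measure on the unit sphere of $\mathbb R^d$. For functions $f_1,\dots,f_n$, put $\langle f\rangle=n^{-1}\sum_i\int_{\mathbb S}f_i(u)\,du$. Let $\bar F(c)=\mathbb P(\chi^2_d>2c)$, so that $\bar F(c)\sim c^{d/2-1}e^{-c}/\Gamma(d/2)$ as $c\to\infty$.

An estimate holds with high probability (w.h.p.) if, for every $k$, it holds with probability at least $1-n^{-k}$ for large $n$. The implied constants and null sequences are deterministic, may depend on $k$, and are uniform over row indices.

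## 2 Signal-Plus-Noise Matrix Models

We observe a symmetric $n\times n$ matrix
$$A=\rho XX^\top+E,\qquad X=[x_1,\dots,x_n]^\top\in\mathbb R^{n\times d}.$$
The rank $d$ is fixed and known, $X$ is deterministic, and $\rho$ is a given normalization. The entries $E_{ij}$, $i\le j$, are independent and centered, with variances $\sigma_{ij}^2$.

**Example 1** (Random dot product graph). Here $A_{ij}\sim\mathrm{Bernoulli}(\rho x_i^\top x_j)$. If the $x_i$ lie on $d$ rays from the origin, this is a degree-corrected block model with $d$ blocks.

**Example 2** (Noisy matrix completion). With probability $\rho$, the entry $A_{ij}$ equals $x_i^\top x_j$ plus bounded centered noise. Otherwise it is zero.

Let $S_A$ be the diagonal matrix of the $d$ eigenvalues of $A$ that are largest in modulus, and let $U_A$ contain their eigenvectors. Put $U=X(X^\top X)^{-1/2}$, and let $W$ be the orthogonal polar factor of $U_A^\top U$. This is the alignment used by Xie and Wu. The aligned and rescaled spectral embedding is
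$$Y=[y_1,\dots,y_n]^\top=\rho^{-1/2}U_A|S_A|^{1/2}W .$$
The procedures below are computed without $W$. Passing to aligned coordinates rotates the credible sets and the prior, and the proofs use only rotation-invariant properties of the prior. We therefore work in aligned coordinates throughout.

## 3 Eigenvector-Assisted Joint Credible Sets

### 3.1 Estimating equation and criterion functions

For a positive weight function $w(s,t)$, define
$$g_{ij}(x)=(A_{ij}-\rho x^\top y_j)\,w(y_i^\top y_j,\,x^\top y_j)\,y_j,\qquad \bar g_i(x)=\sum_{j=1}^ng_{ij}(x).$$
Up to rescaling, $\bar g_i(x)=0$ is the equation of Xie and Wu with weight $h_n(s,t)=w(s/\rho,t/\rho)$. The first argument of the weight is frozen at the spectral estimate, and the second moves with the parameter. We write each criterion as a nonnegative function $R_i$ that vanishes at the root.

**M-criterion.** With $\ell_i(x)=\sum_j\int_0^{x^\top y_j}(A_{ij}-\rho t)\,w(y_i^\top y_j,t)\,dt$, put $R_i^{\rm M}(x)=\sup\ell_i-\ell_i(x)$.

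**GMM criterion.** Put $R_i^{\rm GMM}(x)=\frac12\bar g_i(x)^\top\{\sum_jg_{ij}(y_i)g_{ij}(y_i)^\top\}^{-1}\bar g_i(x)$.

**ETEL criterion.** Let $\Psi_i(x)$ be the set of probability vectors $p$ with $\sum_jp_jg_{ij}(x)=0$. Put $R_i^{\rm ETEL}(x)=-\sum_j\log(np_j)$, where $p$ maximizes entropy over $\Psi_i(x)$.

**EL criterion.** Put $R_i^{\rm EL}(x)=\inf_{p\in\Psi_i(x)}\{-\sum_j\log(np_j)\}$.

The last two are infinite if $\Psi_i(x)$ contains no positive vector. By definition and the usual duality,
$$R_i^{\rm ETEL}(x)\ge R_i^{\rm EL}(x)=\sup_\lambda\sum_j\log\{1+\lambda^\top g_{ij}(x)\}.\tag{3.1}$$
Such suprema are always over those $\lambda$ for which all the logarithms are defined.

### 3.2 Joint credible sets

The row posterior $\Pi_i$ has density proportional to $e^{-R_i}$ with respect to a prior on a set $\Theta$. The joint posterior is $\bigotimes_i\Pi_i$. Fix $\alpha\in(0,1)$, and let $c_i$ be the $(1-\alpha)^{1/n}$ quantile of $R_i$ under $\Pi_i$. The joint credible set is the product of the sets
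$$\mathcal C_i=\{x\in\Theta:R_i(x)\le c_i\}.$$
For a flat prior, these are highest-density regions. We study the coverage probability
$$\mathrm{CP}_n=\mathbb P(x_i\in\mathcal C_i\text{ for all }i),$$
counting an undefined posterior as a failure. A criterion is *calibrated* if $\mathrm{CP}_n\to1-\alpha$.

## 4 Main Results

### 4.1 Convergence of the generalized posteriors

The following conditions hold for a fixed constant $C_0$.

**Assumption 1** (Sampling model).

(i) $\rho\le1$ and $m\gg\log n$.

(ii) $\max_i\|x_i\|\le C_0$ and $\Delta:=X^\top X/n\succeq I/C_0$.

(iii) $|A_{ij}|\le C_0$, $\mathbb E|A_{ij}|\le C_0\rho$, and $\sigma_{ij}^2\ge\rho/C_0$.

**Assumption 2** (Weight function). The function $w:\mathbb R^2\to[1/C_0,C_0]$, which may depend on $n$, has continuous partial derivatives of orders one to three bounded by $C_0$.

**Assumption 3** (Prior). We have $\Theta=\{x:\|x\|\le r_n\}$ with $\max_i\|x_i\|+1/C_0\le r_n\le n$. The prior density is proportional to $\pi(x/r_n)$, where $\pi$ is fixed, positive and continuous on the closed unit ball.

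Let $t_{ij}=x_i^\top x_j$. Write $w_{ij}$, $\partial_sw_{ij}$ and $\partial_tw_{ij}$ for the values of $w$ and its derivatives at $(t_{ij},t_{ij})$, and put
$$G_i=\frac1n\sum_jw_{ij}x_jx_j^\top,\qquad \Omega_i=\frac1m\sum_j\sigma_{ij}^2w_{ij}^2x_jx_j^\top,\qquad \Sigma_i=G_i\Omega_i^{-1}G_i .$$
The eigenvalues of these matrices are bounded away from zero and infinity. The M-criterion does not normalize itself, so *every statement about it assumes the efficient weighting*
$$w_{ij}\sigma_{ij}^2=\rho\quad\text{for all }i,j,\tag{4.1}$$
under which $G_i=\Omega_i$. Finally, let $\beta=-\log(1-\alpha)$, and define $c^*$ by $\bar F(c^*)=\beta/n$.

**Theorem 4.1.** *Suppose Assumptions 1–3 hold. For each of the four criteria, the following hold w.h.p., uniformly in $i$.*

*(a) The equation $\bar g_i(x)=0$ has a unique root $\hat x_i$, and the total variation distance between $\Pi_i$ and $\mathrm N(\hat x_i,(m\Sigma_i)^{-1})$ is $o(1)$.*

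*(b) We have $c_i=c^*+o(1)$, and $\mathcal C_i$ lies between two ellipsoids $\{x:m(x-\hat x_i)^\top\Sigma_i(x-\hat x_i)\le(2\pm o(1))\log n\}$.*

**Remark 1.** Xie and Wu (2022) treat a fixed row when $m\gg\log^{4\xi}n$ for some $\xi>1$. For ETEL they also impose a sub-Gaussian condition that gives $\mathbb EE_{ij}^4\lesssim\rho^2$. Since $\sigma_{ij}^2\le(\mathbb E|E_{ij}|)^{2/3}(\mathbb EE_{ij}^4)^{1/3}$, their conditions then force $\rho\gtrsim1$. Part (a) covers the sparse case.

### 4.2 Thresholds for joint coverage

Put
$$z_{ij}=w_{ij}\Omega_i^{-1/2}x_j,\qquad\zeta_{ij}=E_{ij}z_{ij},\qquad B_i=\frac1m\sum_j\sigma_{ij}^2\Delta^{-1}x_jz_{ij}^\top .$$
Coverage is governed by one quartic form and two cubic forms:
$$\kappa_i(u)=\min_{b\in\mathbb R^d}\frac1m\sum_j\mathbb E\{(u^\top\zeta_{ij})^2-b^\top\zeta_{ij}\}^2=\frac1m\sum_j\mathbb E(u^\top\zeta_{ij})^4-\Big\|\frac1m\sum_j\mathbb E\{(u^\top\zeta_{ij})^2\zeta_{ij}\}\Big\|^2,$$
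$$\gamma_i^{\rm GMM}(u)=-\frac1{3m}\sum_j\mathbb E(u^\top\zeta_{ij})^3-\frac1m\sum_j\frac{\partial_tw_{ij}}{w_{ij}}\,(x_j^\top B_iu)\,\mathbb E(u^\top\zeta_{ij})^2,$$
$$\gamma_i^{\rm M}(u)=\frac1{6m}\sum_j\mathbb E(u^\top\zeta_{ij})^3+\frac1{6n}\sum_j(3\partial_sw_{ij}+\partial_tw_{ij})(u^\top\Omega_i^{-1/2}x_j)^3 .$$

**Theorem 4.2** (Joint coverage). *Suppose Assumptions 1–3 hold.*

*(a) ETEL criterion. If $m\gtrsim\log^2n$, then*
$$\mathrm{CP}_n=(1-\alpha)^{\vartheta_n}+o(1),\qquad\vartheta_n=\Big\langle\exp\Big(\frac{\log^2n}{2m}\,\kappa\Big)\Big\rangle .$$
*If $m\ll\log^2n$ and $\liminf\langle\kappa\rangle>0$, then $\mathrm{CP}_n\to0$.*

*(b) M and GMM criteria. Let $\gamma$ be the corresponding cubic form. Suppose that $m\gg\log^2n$ and $\max_{i,\|u\|=1}|\gamma_i(u)|^2\lesssim m/\log^3n$, as is the case when $m\gtrsim\log^3n$. Then*
$$\mathrm{CP}_n=(1-\alpha)^{\vartheta_n}+o(1),\qquad\vartheta_n=\Big\langle\cosh\Big(\frac{(2\log n)^{3/2}}{\sqrt m}\,\gamma\Big)\Big\rangle .$$
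*If instead $m\ll\log^3n$ and $\liminf\langle|\gamma|\rangle>0$, then $\mathrm{CP}_n\to0$.*

*(c) EL criterion. We have $\mathrm{CP}_n\to1-\alpha$.*

Since $\vartheta_n\ge1$, any asymptotic error is undercoverage.

**Corollary 4.1.** *Suppose Assumptions 1–3 hold. If $\liminf\langle\kappa\rangle>0$, then ETEL is calibrated if and only if $m\gg\log^2n$. If $\liminf\langle|\gamma|\rangle>0$, then the M or GMM criterion is calibrated if and only if $m\gg\log^3n$.*

The rows that decide joint coverage have errors of order $\epsilon$. At such rows, the M and GMM criteria differ from EL by about $m\epsilon^3$, and ETEL differs by about $m\epsilon^4$. By Theorem 4.1(b), the posterior cutoffs do not adjust for these differences.

**Remark 2.** The order $\log n$ in part (c) cannot be lowered. In Example 1 with $x_i^\top x_j\le1$ and $m\le\frac12\log n$, comparison with the Erdős–Rényi graph gives an isolated vertex $i$ with probability tending to one. At that vertex, $x^\top g_{ij}(x)\le0$ for all $j$, with strict inequality when $x^\top y_j\ne0$. Unless $Y=0$, the EL and ETEL criteria are then infinite almost everywhere, so their posteriors do not exist.

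### 4.3 Random dot product graphs

Consider Example 1 with all $t_{ij}\in[c_0,1-c_0]$ for a constant $c_0>0$. For a fixed $\nu\in\mathbb R$, take
$$w(s,t)=\frac1{s^{1-\nu}\,t^{\nu}\,(1-\rho t)}\quad\text{on }[c_0/2,\,1-c_0/2]^2,\tag{4.2}$$
extended so that Assumption 2 holds. All these weights satisfy (4.1), so first-order theory cannot distinguish them. The graph simulation of Xie and Wu uses $\nu=0$.

**Theorem 4.3.** *In this setting, suppose Assumptions 1 and 3 hold.*

*(a) If $x_1,\dots,x_n$ lie on $d$ rays from the origin, then ETEL is calibrated.*

*(b) Suppose the empirical distribution of $x_1,\dots,x_n$ converges weakly to a distribution that is not supported on $d$ rays. Then ETEL is calibrated if and only if $m\gg\log^2n$, and its coverage tends to zero if $m\ll\log^2n$.*

*(c) The GMM criterion with $\nu\ne1/3$, and the M-criterion with $\nu\ne1$, are calibrated if and only if $m\gg\log^3n$. Their coverage tends to zero if $m\ll\log^3n$.*

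*(d) The GMM criterion with $\nu=1/3$, and the M-criterion with $\nu=1$, are calibrated whenever $m\gg\log^2n$.*

In particular, when $\log n\ll m\ll\log^2n$, giving a fixed mixed membership to any positive fraction of the vertices of a block model changes the limiting ETEL coverage from $1-\alpha$ to zero.

## 5 Numerical Examples

The numbers below are evaluations of the limit formulas at $\alpha=0.05$, not simulations.

**Scenario I: Erdős–Rényi graph.** Let the expected degree be $b\log^3n$, and use (4.2) with $\nu=0$. By (C.1), the M and GMM criteria both have $\vartheta_n\to\cosh\sqrt{8/(9b)}$. Their limiting coverage is about $0.82$ at $b=2/9$ and $0.25$ at $b=1/18$. For ETEL and EL it is $0.95$.

**Scenario II: Matrix completion.** Let $d=1$, $x_i=1$, $w=1$ and $m=b\log^2n$, with noise equal to $\pm3$ with equal probability. An observed entry has second, third and fourth moments $10$, $28$ and $136$. Hence $\kappa_i(\pm1)\to136/10^2-28^2/10^3=0.576$. ETEL has $\vartheta_n\to e^{0.288/b}$, which gives coverage about $0.40$ at $b=0.1$. The limit is $0$ for GMM and $0.95$ for EL.

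## 6 Discussion

Joint coverage ranks criteria that row-wise theory treats as equivalent. EL is calibrated over the widest range, and like ETEL it costs one $d$-dimensional convex problem per evaluation. The way the weight is divided between its two arguments, which is invisible at first order, also affects coverage.

Several cases remain open. We assume bounded entries and a known rank. We have not determined the coverage when $m$ is a large constant multiple of $\log n$, and Theorem 4.3(d) gives only a sufficient condition. Finally, our sets are level sets of the criterion. Xie and Wu use ellipses built from the posterior covariance, which are equivalent for one row but need not be equivalent jointly.

---

# Supplementary Material

Assumptions 1–3 are in force throughout.

## A Technical preparations

### A.1 Some preliminary results

Suppose $\|\psi_j(e)\|\le L|e|$, where the functions $\psi_j$ are deterministic or independent of the entries being summed. Bernstein's inequality, applied conditionally in the second case, gives w.h.p.
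$$\sum_j\{\psi_j(E_{ij})-\mathbb E\psi_j(E_{ij})\}=O(Lm\epsilon),\qquad\sum_j|E_{ij}|=O(m).\tag{A.1}$$
Put $\omega=1+\sqrt{\rho\log n}$, so that $\epsilon\omega\to0$ and $\omega=O(m\epsilon^2)$. For deterministic $v,v'\in\mathbb R^n$ with bounded entries, w.h.p.
$$v^\top Ev'=O(n\omega),\qquad\|E\|=O(\sqrt m).\tag{A.2}$$
The first bound is again Bernstein's inequality. The second follows from Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13): for independent centered entries bounded by $L$, with row variance sums at most $v$, one has $\mathbb P(\|E\|>C\sqrt v+t)\le ne^{-t^2/(CL^2)}$.

We also use the theorem of Bentkus (2005). If a sum of independent centered vectors $\xi_j\in\mathbb R^d$ has identity covariance, then its law differs from $\mathrm N(0,I)$ on any convex set by at most $Cd^{1/4}\sum_j\mathbb E\|\xi_j\|^3$.

### A.2 Large sample properties of the spectral embedding

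For $\mathcal I\subset\{1,\dots,n\}$, let $A^{\mathcal I}$ be $A$ with the rows and columns in $\mathcal I$ set to zero. Let $Y^{\mathcal I}$ be its embedding, aligned with the same $U$.

**Lemma A.1.** *Fix $k$. The following hold w.h.p., uniformly over $|\mathcal I|\le k$ and $i\in\mathcal I$.*

*(a) $\|Y-X\|_F=O(\sqrt{n/m})$ and $\|Y-X-m^{-1}EX\Delta^{-1}\|_F=O(\omega\sqrt n/m)$.*

*(b) $\sum_{j\notin\mathcal I}\|y_j-y_j^{\mathcal I}\|^2=O(1/m)$. Consequently $\sum_{j\notin\mathcal I}|E_{ij}|\,\|y_j-y_j^{\mathcal I}\|=O(1)$.*

*(c) $\max_j\|y_j-x_j\|=O(\epsilon)$, and $y_i=x_i+\delta_i^{\mathcal I}+O(\omega/m)$, where $\delta_i^{\mathcal I}=m^{-1}\Delta^{-1}\sum_{j\notin\mathcal I}E_{ij}y_j^{\mathcal I}$.*

**Proof.** Put $\Lambda=m\Delta$, $\hat U=U_AW$ and $\hat\Lambda=\hat U^\top A\hat U$. Then $\mathbb EA=U\Lambda U^\top$ and $A\hat U=\hat U\hat\Lambda$. By (A.2) and the Weyl and Davis–Kahan inequalities, $\hat\Lambda$ is positive definite with eigenvalues of order $m$, and $\|\hat U-U\|=O(m^{-1/2})$. Moreover $Y=\rho^{-1/2}\hat U\hat\Lambda^{1/2}$, and the symmetric matrix $U^\top\hat U$ equals $I+O(1/m)$. The identity
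$$U^\top\hat U\hat\Lambda=\Lambda U^\top\hat U+U^\top EU+U^\top E(\hat U-U)$$
gives $\hat\Lambda=\Lambda+O(\omega)$. Substituting into $Y=\rho^{-1/2}\{U\Lambda U^\top\hat U+EU+E(\hat U-U)\}\hat\Lambda^{-1/2}$ proves (a).

Put $\bar y=1+\max_j\|y_j\|$ and $\eta=\bar y/\sqrt{nm}$. Part (a) gives $\bar y=O(\sqrt{n/m})$, so $\bar y^2/n=O(\eta)$. Let $\mathsf P$ project onto the coordinates outside $\mathcal I$. Since $\|A^{\mathcal I}-\mathbb EA\|=O(\sqrt m)$, the Weyl and Davis–Kahan bounds also apply to the analogues $U',\Lambda'$ of $\hat U,\hat\Lambda$ for $A^{\mathcal I}$. We have
$$A^{\mathcal I}\mathsf P\hat U-\mathsf P\hat U\hat\Lambda=-\mathsf PA(I-\mathsf P)\hat U=O(\sqrt m\,\bar y/\sqrt n)=O(m\eta).$$
Write $\mathsf P\hat U=U'J+Z$ with $U'^\top Z=0$. Project the last display onto the range of $U'$ and onto its complement, where $A^{\mathcal I}$ has norm $O(\sqrt m)$. This gives $\Lambda'J-J\hat\Lambda=O(m\eta)$ and $Z=O(\eta)$.

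It follows that $J^\top J=I+O(\eta)$ and $U^\top\hat U=(U^\top U')J+O(\eta)$. Multiplying the last relation by its transpose gives $(U^\top\hat U)^2=(U^\top U')^2+O(\eta)$. Both matrices are symmetric and close to $I$, so they differ by $O(\eta)$. Hence $J=I+O(\eta)$, $\Lambda'=\hat\Lambda+O(m\eta)$, and
$$\|\mathsf PY-Y^{\mathcal I}\|_F=O(\sqrt n\,\eta)=O(\bar y/\sqrt m).\tag{A.3}$$

Row $i$ of $AY=Y\hat\Lambda$ reads $\hat\Lambda y_i=\rho Y^\top Xx_i+\sum_jE_{ij}y_j$. Here $\rho Y^\top X=\hat\Lambda^{1/2}\hat U^\top U\Lambda^{1/2}=\Lambda+O(\omega)$. By (A.3) and the Cauchy–Schwarz inequality,
$$y_i=x_i+\hat\Lambda^{-1}\sum_{j\notin\mathcal I}E_{ij}y_j^{\mathcal I}+O\{(\bar y+\omega)/m\}.$$
The sum is $O(m\epsilon\bar y)$, by (A.1) conditionally on $A^{\mathcal I}$. Taking $\mathcal I=\{i\}$ and maximizing over $i$ gives $\bar y\le C+C\epsilon\bar y$. Thus $\bar y=O(1)$, and (b) and (c) follow. ∎

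### A.3 A tail estimate with in-sample weights

Let $(e_j)$ be finitely many independent centered variables with variances $\sigma_j^2$, such that $|e_j|\le C_1$ and $\sum_j\mathbb E|e_j|\le C_1m$. Let $z_j:\mathbb R^d\to\mathbb R^d$ have $C^2$-norm at most $C_1$, and let $\|v_j\|\le C_1$. Define
$$S=\frac1{\sqrt m}\sum_je_jz_j(0),\qquad\hat\delta=\frac1m\sum_je_jv_j,\qquad R=\sup_\lambda\sum_j\log\{1+e_j\lambda^\top z_j(\hat\delta)\}.$$
Two further statistics will absorb remainders:
$$D=\frac1{\sqrt m}\sum_j\{\psi_j(e_j)-\mathbb E\psi_j(e_j)\},\qquad H=\sum_jq_j|e_j|.$$
Here $D$ has fixed dimension, $\|\psi_j(e)\|\le C_1|e|$, $0\le q_j\le C_1$ and $\mathbb EH\le C_1$.

**Theorem A.2.** *Suppose $\operatorname{cov}(S)=I+O(\epsilon)$ and $\operatorname{cov}(D,S)=O(\epsilon)$. Let $f:\mathbb R^d\to\mathbb R$ have supremum norm and Lipschitz constant at most $C_1$. Let $c\sim\log n$, and let $a,a'$ be real sequences with $a(1+\tau\epsilon)\to0$ and $a'\to0$. Then, uniformly over such arrays,*
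$$\mathbb P\{R+f(S/\tau)+a\|D\|+a'H>c\}=\bar F(c)\Big\{\int_{\mathbb S}e^{f(u)}du+o(1)\Big\}.$$

**Proof.** Write $\mathcal T$ for the statistic on the left, and put $L(\lambda,\delta)=\sum_j\log\{1+e_j\lambda^\top z_j(\delta)\}$. By Bernstein's inequality, there is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le n^{-5}$ on which $\|S\|\le C_2\tau$ for a constant $C_2\ge1$, and
$$\sum_j|e_j|=O(m),\quad\hat\delta=O(\epsilon),\quad\sum_je_j\nabla z_j(0)=O(m\epsilon),\quad\sum_je_j^2z_j(0)z_j(0)^\top=mI+O(m\epsilon).$$
On $\mathcal G$, differentiation gives
$$\nabla^2_{(\lambda,\delta)}L=-m\operatorname{diag}(I,0)+O(m\epsilon)\quad\text{for }\lambda,\delta=O(\epsilon).\tag{A.4}$$
By concavity, the supremum defining $R$ is then attained at some $\lambda=O(\epsilon)$.

*Step 1: Change of measure.* For $\|\theta\|\le4C_2\tau$, put $\lambda_\theta=\theta/\sqrt m$. Let $\delta_\theta$ be the fixed point of the contraction
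$$\delta\mapsto m^{-1}\sum_j\sigma_j^2v_j\,z_j(\delta)^\top\lambda_\theta .$$
Then $\delta_\theta=O(\epsilon)$ and $\nabla_\theta\delta_\theta=O(m^{-1/2})$. Put $k_j=\lambda_\theta^\top z_j(\delta_\theta)=O(\epsilon)$ and $L_\theta=L(\lambda_\theta,\delta_\theta)$. The measure
$$d\mathbb P_\theta=e^{L_\theta}d\mathbb P=\prod_j(1+k_je_j)\,d\mathbb P$$
is a product probability measure. The fixed point was chosen so that $\mathbb E_\theta\hat\delta=\delta_\theta$.

Let $s(\theta)=\mathbb E_\theta S=m^{-1}\sum_j\sigma_j^2z_j(0)z_j(\delta_\theta)^\top\theta$ and $K(\theta)=\mathbb E_\theta L_\theta$. Both vanish at zero. Since $\nabla k_j=m^{-1/2}\{z_j(0)+O(\epsilon)\}$,
$$\nabla s(\theta)=I+O(\epsilon),\qquad\nabla K(\theta)=\sum_j\mathbb E\{e_j\log(1+k_je_j)\}\nabla k_j=\theta+O(\epsilon\|\theta\|).\tag{A.5}$$
Thus $s$ is injective, and its image contains the ball of radius $2C_2\tau$. Let $\varphi_d$ be the standard normal density and put $\bar S=S-s(\theta)$. On $\mathcal G$ we have $\int\varphi_d(\bar S)\,d\theta=1+o(1)$. Fubini's theorem gives
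$$\mathbb P(\mathcal T>c,\ \mathcal G)=\{1+o(1)\}\int\mathbb E_\theta\big[e^{-L_\theta}\varphi_d(\bar S);\ \mathcal T>c,\ \mathcal G\big]\,d\theta.\tag{A.6}$$

*Step 2: Local expansion.* Let $\xi$ stack the following quantities, with gradients evaluated at $(\lambda_\theta,\delta_\theta)$:
$$\bar S,\quad\sqrt m(\hat\delta-\delta_\theta),\quad D-\mathbb E_\theta D,\quad\frac{\nabla_\delta L}{\epsilon\sqrt m},\quad\frac{m^{-1/2}\nabla_\lambda L-\bar S}{\epsilon},\quad\frac{L_\theta-K(\theta)-\theta^\top\bar S}{\epsilon\tau}.$$
Both gradients have $\mathbb P_\theta$-mean zero, because $\mathbb E_\theta\{e_j/(1+k_je_j)\}=\mathbb Ee_j=0$. Hence $\xi=\sum_j(\xi_j-\mathbb E_\theta\xi_j)$, where $\xi_j$ is a function of $e_j$ with $\|\xi_j\|\le C|e_j|/\sqrt m$. Put $\Xi=\|\xi\|+\sqrt H$.

For $\|\theta\|\ge\tau/2$, define
$$Z=\bar S+\frac{\theta}{\|\theta\|^2}\{L_\theta-K(\theta)-\theta^\top\bar S\},$$
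so that $L_\theta=K(\theta)+\theta^\top Z$ exactly. For other $\theta$, put $Z=\bar S$. In both cases $Z=\bar S+O(\epsilon\Xi)$. Let $Q=L_\theta+\|Z\|^2/2$.

On $\mathcal G$, (A.4) gives, for $h=O(\tau)$,
$$L(\lambda_\theta+h/\sqrt m,\ \hat\delta)=L_\theta+h^\top\bar S-\|h\|^2/2+O\{\epsilon(\|h\|^2+\Xi^2)\}.$$
Maximizing over $h$ yields $R=Q+O(\epsilon\Xi^2)$. Also $S=\theta+O(\Xi+\epsilon\tau)$ and $\mathbb E_\theta D=\{\operatorname{cov}(D,S)+O(\epsilon)\}\theta=O(\epsilon\tau)$. So there is a deterministic $\eta\to0$ such that, on $\mathcal G$,
$$|\mathcal T-Q-f(\theta/\tau)|\le\eta(1+\Xi^2),\qquad e^{-L_\theta}\varphi_d(\bar S)=(2\pi)^{-d/2}e^{-Q+r}\ \text{ with }|r|\le\eta\Xi^2.\tag{A.7}$$

*Step 3: Tails of $\Xi$.* On $\mathcal G$ we have $\Xi\le C\sqrt m$. In this range Bernstein's inequality gives a sub-Gaussian tail for $\xi$. Also $\mathbb E_\theta e^H\le C$. Hence $\mathbb P_\theta(\Xi>t,\mathcal G)\le Ce^{-t^2/C}$. For $\|\theta\|\ge\tau/2$ and any interval $\mathcal J$ of length one, we claim that
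$$\mathbb P_\theta(L_\theta\in\mathcal J,\ \Xi>t,\ \mathcal G)\le C\tau^{-1}e^{-t^2/C}.\tag{A.8}$$
Under $\mathbb P_\theta$, the covariance of $Z$ is $I+O(\epsilon)$. Thus $L_\theta$ has variance of order $\tau^2$, and its summands are $O(\epsilon)$. Split the indices into two groups, each carrying at least a third of this variance. By the Berry–Esseen theorem, the part of $L_\theta$ from either group falls in a given unit interval with probability at most $C/\tau$. If $\Xi>t$, then the analogue of $\Xi$ for one group exceeds $t/2$. Conditioning on that group and applying the interval bound to the other proves (A.8).

*Step 4: Large values of $\Xi$ are negligible.* For a fixed integer $t_0\ge1$, we claim that
$$\int\mathbb E_\theta\big[e^{-Q+\eta\Xi^2};\ \mathcal G,\ \Xi>t_0,\ Q\ge c-C-\eta\Xi^2\big]d\theta\le\{Ce^{-t_0^2/C}+o(1)\}\,\tau^{d-2}e^{-c}.\tag{A.9}$$
We use the bounds $|L_\theta-K(\theta)|\le C\tau\Xi$ and $0\le Q-L_\theta\le C\Xi^2$.

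If $\|\theta\|<\tau/2$, then $K(\theta)\le c/3$, so the event forces $\Xi\ge\tau/C$. These $\theta$ contribute at most $C\tau^de^{-c-\tau^2/C}$.

For the other $\theta$, split the event according to $t<\Xi\le t+1$ and $l\le L_\theta-c<l+1$, with integers $t\ge t_0$ and $l\ge-Ct^2$. On such a piece the integrand is at most $Ce^{-c+C\eta t^2}\min(1,e^{-l})$. The piece is empty unless $|K(\theta)-c-l|\le C\tau t$. By (A.5), this confines $\theta$ to a set of volume at most $C\tau^{d-1}t$. Applying (A.8) and summing over $l$ gives $C\tau^{d-2}e^{-c}t^3e^{C\eta t^2-t^2/C}$. Summing over $t$ proves (A.9).

*Step 5: The main term.* Choose a constant $t_1\ge t_0$ such that $|Q-K(\theta)|\le t_1\tau/2$ whenever $\Xi\le t_0$. Let $\mathcal S=\{\theta:|K(\theta)-c|\le t_1\tau\}$. If $\theta\notin\mathcal S$ and $\Xi\le t_0$, then on $\mathcal G$ either $\mathcal T\le c$ or $Q\ge c+t_1\tau/2$. This part of (A.6) is $o(\tau^{d-2}e^{-c})$.

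The shell $\mathcal S$ has volume $O(\tau^{d-1})$, and on it $\|\theta\|\sim\tau$. There $\mathbb Ee^{2L_\theta}\le\exp(\sum_jk_j^2\sigma_j^2)\le n^3$, so $\mathbb P_\theta(\mathcal G^c)\le n^{-1}$ by the Cauchy–Schwarz inequality. Apply (A.7) on $\{\Xi\le t_0\}$. Then remove the restrictions to $\{\Xi\le t_0\}$ and $\mathcal G$, using (A.9) and the last bound. Up to errors of the size in (A.9), the integral in (A.6) lies between
$$(2\pi)^{-d/2}\{1\pm o(1)\}\int_{\mathcal S}\mathbb E_\theta\big[e^{-Q};\ Q>c-f(\theta/\tau)\mp o(1)\big]\,d\theta.\tag{A.10}$$

On $\mathcal S$ we have $Q=K(\theta)+(\|Z+\theta\|^2-\|\theta\|^2)/2$, whose sublevel sets are balls in $Z$. By Bentkus's theorem, replacing $Z$ by a Gaussian vector with the same covariance changes the distribution function of $Q$ by $O(m^{-1/2})=o(1/\tau)$. It therefore changes the expectation in (A.10) by $o(e^{-c}/\tau)$.

For Gaussian $Z$, the density of $\|Z+\theta\|-\|\theta\|$ at $y$ is the integral of the density of $Z$ over a sphere. As $\|\theta\|\to\infty$, this sphere flattens to a hyperplane at distance $|y|$ from the origin. By dominated convergence, this density tends to $\varphi_1$ uniformly on compact sets, and hence so does the density of $\{Q-K(\theta)\}/\tau$. Values $Q>c+\sqrt\tau$ contribute negligibly. So, for $c'=c+O(1)$,
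$$\mathbb E_\theta[e^{-Q};Q>c']=\tau^{-1}e^{-c'}\{\varphi_1(y)+o(1)\},\qquad y=\{K(\theta)-c\}/\tau .$$
With $u=\theta/\|\theta\|$, (A.5) gives $d\theta=\{1+o(1)\}\,2\pi^{d/2}\Gamma(d/2)^{-1}\tau^{d-1}\,dy\,du$ on $\mathcal S$. Hence (A.10) equals
$$\{1+o(1)\}\,\frac{c^{d/2-1}e^{-c}}{\Gamma(d/2)}\int_{-t_1}^{t_1}\varphi_1(y)\,dy\int_{\mathbb S}e^{f(u)}du .$$
Finally $\mathbb P(\mathcal G^c)=o\{\bar F(c)\}$. Let $n\to\infty$ and then $t_0\to\infty$. ∎

### A.4 Poisson approximation

Put
$$S_i=\frac1{\sqrt m}\sum_j\zeta_{ij},\qquad T_i=S_i/\tau,\qquad H_i=\sum_j|E_{ij}|\,\|y_j-x_j\|^2 .$$
Then $\operatorname{cov}(S_i)=I$, and $T_i=O(1)$ w.h.p. From now on $R_i^\bullet$ without an argument means $R_i^\bullet(x_i)$, and $g_j=g_{ij}(x_i)$.

Lemma A.1(c) gives $\|g_j-\Omega_i^{1/2}\zeta_{ij}\|\le C\epsilon(|E_{ij}|+\rho)$ w.h.p. By (A.1), for $r=2,3,4$ and bounded deterministic coefficients $a_j$,
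$$\sum_ja_jg_j^{\otimes r}=\sum_ja_j\,\mathbb E(\Omega_i^{1/2}\zeta_{ij})^{\otimes r}+O(m\epsilon)\quad\text{w.h.p.}\tag{A.11}$$

Let $\phi(v,y)=w(v^\top y,x_i^\top y)\,y$. For $i\in\mathcal I$, put $g_j'=E_{ij}\phi(x_i+\delta_i^{\mathcal I},y_j^{\mathcal I})$ if $j\notin\mathcal I$, and $g_j'=0$ otherwise. Define $R_i^{\mathcal I}=\sup_\lambda\sum_j\log(1+\lambda^\top g_j')$.

**Lemma A.3.** *Fix $k$. W.h.p., uniformly over $|\mathcal I|\le k$ and $i\in\mathcal I$,*
$$\sum_jg_j=\sqrt m\,\Omega_i^{1/2}S_i+O(m\epsilon^2),\qquad R_i^{\rm EL}=R_i^{\mathcal I}+o(1).$$

**Proof.** Write $g_j=E_{ij}\phi(y_i,y_j)+h_j$, where $h_j=\rho\,x_i^\top(x_j-y_j)\,\phi(y_i,y_j)$. Lemma A.1 gives
$$\sum_j\|E_{ij}\phi(y_i,y_j)-g_j'\|=O(\omega),\qquad\sum_j\|h_j\|^2=O(\rho).$$
We next show that $\sum_jh_j=O(\omega)$. Replacing $\phi(y_i,y_j)$ by $\phi(y_i,x_j)$ costs $O(\rho\|Y-X\|_F^2)=O(1)$. Replacing $Y-X$ by $m^{-1}EX\Delta^{-1}$ costs $O(\omega)$. What remains is
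$$-n^{-1}\sum_{j,l}\phi(v,x_j)E_{jl}\,x_l^\top\Delta^{-1}x_i\quad\text{at }v=y_i.$$
This expression is $O(\sqrt m)$-Lipschitz in $v$. By (A.2) on a net of mesh $1/n$, it is $O(\omega)$ uniformly over bounded $v$. Hence $\sum_j(g_j-g_j')=O(\omega)$.

Now expand $\sum_jg_j'$ to first order in $\delta_i^{\mathcal I}=O(\epsilon)$, with remainder $O(m\epsilon^2)$. By (A.1) conditionally on $A^{\mathcal I}$, the linear coefficient is $O(m\epsilon)$, and
$$\sum_{j\notin\mathcal I}E_{ij}\phi(x_i,y_j^{\mathcal I})=\sqrt m\,\Omega_i^{1/2}S_i+O(m\epsilon^2).\tag{A.12}$$
This proves the first assertion.

Both $(g_j)$ and $(g_j')$ are bounded, have sum $O(m\epsilon)$, and have sum of outer products $m\Omega_i+O(m\epsilon)$. Both dual suprema are therefore attained at $\lambda=O(\epsilon)$. For such $\lambda$, the two objectives differ by at most
$$C\epsilon\Big\|\sum_j(g_j-g_j')\Big\|+C\epsilon^2\sum_j\|g_j-g_j'\|(\|g_j\|+\|g_j'\|)=O(\epsilon\omega+\epsilon^2\sqrt{\rho m}).$$
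This tends to zero, since $\epsilon^2\sqrt{\rho m}=(\log n)/\sqrt n$. ∎

Call $D_i$ a *residual sum* if $D_i=m^{-1/2}\sum_j\{\psi_{ij}(E_{ij})-\mathbb E\psi_{ij}(E_{ij})\}$ and $\operatorname{cov}(D_i,S_i)=0$. Here the $\psi_{ij}$ are deterministic, of fixed dimension, and satisfy $\|\psi_{ij}(e)\|\le C|e|$.

**Proposition A.4.** *Let $D_i$ be residual sums, and let $f_i$ be deterministic, uniformly bounded and uniformly Lipschitz functions. Let $a,a'$ be as in Theorem A.2. For every fixed $t$,*
$$\mathbb P\Big[\max_i\{R_i^{\rm EL}+f_i(T_i)+a\|D_i\|+a'H_i\}\le c^*+t\Big]=\exp\{-\beta e^{-t}\langle e^f\rangle\}+o(1).$$

**Proof.** Fix $k$ and a set $\mathcal I$ of size $k$. With probability $1-O(n^{-k-1})$, the matrix $A^{\mathcal I}$ is such that
$$\max_{j\notin\mathcal I}\|y_j^{\mathcal I}-x_j\|\le C\epsilon,\qquad\sum_{j\notin\mathcal I}\|y_j^{\mathcal I}-x_j\|^2\le C/\rho .$$
Condition on such an $A^{\mathcal I}$. The rows $(E_{ij})_{j\notin\mathcal I}$, $i\in\mathcal I$, are then independent. Each satisfies the hypotheses of Theorem A.2 with
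$$z_j(\delta)=\Omega_i^{-1/2}\phi(x_i+\delta,y_j^{\mathcal I}),\quad v_j=\Delta^{-1}y_j^{\mathcal I},\quad\psi_j=\psi_{ij},\quad q_j=\|y_j^{\mathcal I}-x_j\|^2 .$$
The resulting $R$, $S/\tau$, $D$ and $H$ differ from $R_i^{\rm EL}$, $T_i$, $D_i$ and $H_i$ by $o(1)$ w.h.p. For the first two this is Lemma A.3 and (A.12). For $D$, only $k$ terms are omitted. For $H$, the difference is $O(\epsilon)$ by Lemma A.1(b) and (c).

Since $\bar F(c^*+t+o(1))\sim\beta e^{-t}/n$, the probability that all rows in $\mathcal I$ exceed $c^*+t$ is
$$\{1+o(1)\}\prod_{i\in\mathcal I}\Big\{\frac{\beta e^{-t}}n\int_{\mathbb S}e^{f_i(u)}du\Big\},$$
uniformly in $\mathcal I$. The $k$th factorial moment of the number of exceedances is thus $(\beta e^{-t}\langle e^f\rangle)^k+o(1)$. Along any subsequence on which the bounded sequence $\langle e^f\rangle$ converges, this number has a Poisson limit. The claim follows. ∎

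## B Proofs of the Main Results

### B.1 Proof of Theorem 4.1

All bounds hold w.h.p., uniformly in $i$, and we drop $i$ where possible.

*Away from the truth.* For $v=x-x_i$, put $\tilde w_j(x)=w(y_i^\top y_j,x^\top y_j)$. Then
$$-v^\top\bar g(x)=\rho\sum_j\tilde w_j(x)(v^\top y_j)^2-v^\top\sum_j(A_{ij}-\rho x_i^\top y_j)\tilde w_j(x)y_j .$$
The first term is at least $m\|v\|^2/C$. The last sum is $O(m)$ for all $x$. For bounded $x$ it equals $\sum_jE_{ij}w(t_{ij},x^\top x_j)x_j+O(m\epsilon)$, which is $O(m\epsilon)$ by (A.1) on a net of mesh $1/n$. Hence $-v^\top\bar g(x)\ge m\|v\|^2/C$ whenever $\|v\|\ge C\epsilon$. After enlarging $C$, every criterion satisfies
$$R(x)\ge m\min(\|v\|^2,1)/C\quad\text{for }\|v\|\ge C\epsilon.\tag{B.1}$$
For GMM this is immediate. For M, integrate along the segment from $x_i$ to $x$. For EL and ETEL, use (3.1) with $\lambda=-v/\{C'(1+\|v\|)^2\}$ and $C'$ large. Indeed, $\|g_{ij}(x)\|\le C\{|A_{ij}|+\rho(1+\|v\|)\}$ gives $|\lambda^\top g_{ij}(x)|\le1/2$ and $\sum_j\|g_{ij}(x)\|^2\le Cm(1+\|v\|)^2$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$.

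*Near the truth.* On $\mathcal N=\{x:\|x-x_i\|\le\sqrt\epsilon\}$, Lemma A.1(c) and (A.1) give
$$\nabla\bar g(x)=-m\{G+o(1)\},\qquad\sum_jg_{ij}(x)g_{ij}(x)^\top=m\{\Omega+o(1)\},\qquad\sum_j\|\nabla g_{ij}(x)\|=O(m).$$
Since $\bar g(x_i)=O(m\epsilon)$, the map $x\mapsto x+(mG)^{-1}\bar g(x)$ is a contraction of $\mathcal N$ into itself. Its fixed point $\hat x=x_i+O(\epsilon)$ is the unique root of $\bar g$, and $\bar g(x)=-m\{G+o(1)\}(x-\hat x)$ on $\mathcal N$.

Let $\lambda(x)$ maximize the dual objective in (3.1), and let $\mu(x)$ minimize $\sum_je^{-\mu^\top g_{ij}(x)}$. By strong convexity near zero and the implicit function theorem, both exist, are continuously differentiable, and have the form $m^{-1}\{\Omega^{-1}+o(1)\}\bar g(x)$. Differentiating the equation for $\mu$ gives $\nabla\mu=-\Omega^{-1}G+o(1)$. The ETEL probabilities are $p_j\propto e^{-\mu^\top g_{ij}}$, so $\max_j|np_j-1|=o(1)$. We have
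$$\nabla R^{\rm EL}=\sum_j\frac{(\nabla g_{ij})^\top\lambda}{1+\lambda^\top g_{ij}},\qquad\nabla R^{\rm ETEL}=(\nabla\mu)^\top\bar g+\sum_j(1-np_j)(\nabla g_{ij})^\top\mu .$$
These formulas, and direct differentiation for M and GMM, show that every criterion satisfies $R(\hat x)=0$ and
$$\nabla R(x)=m\{\Sigma+o(1)\}(x-\hat x)\quad\text{on }\mathcal N.\tag{B.2}$$

*Integration.* Put $h=(m\Sigma)^{1/2}(x-\hat x)$ and $r=\|h\|$. By (B.2), $R$ increases along each ray from $\hat x$ within $\mathcal N$, with
$$R=\{1+o(1)\}r^2/2,\qquad r^{d-1}dr=\{1+o(1)\}(2R)^{d/2-1}dR .$$
The prior is constant on $\mathcal N$ up to a factor $1+o(1)$. Outside $\mathcal N$, (B.1) gives $R\ge m\epsilon/C\gg\log n$. Since $\Theta$ has volume $O(n^d)$, the set $\{R\ge m\epsilon/C\}$ has posterior mass smaller than any power of $1/n$. Dominated convergence gives (a).

The same display gives $\Pi_i(R>c)=\{1+o(1)\}\bar F(c)$, uniformly in $c\le2\log n$. Because $1-(1-\alpha)^{1/n}\sim\beta/n$, we obtain $c_i=c^*+o(1)$. The description of $\mathcal C_i$ follows from $c^*\sim\log n$. ∎

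### B.2 Comparison of the criteria

**Lemma B.1.** *There are residual sums $D_i$ such that, w.h.p. and uniformly in $i$,*
$$R_i^{\rm ETEL}-R_i^{\rm EL}=\tfrac12m\epsilon^4\kappa_i(T_i)+O(m\epsilon^5)+o(1),\tag{B.3}$$
$$R_i^\bullet-R_i^{\rm EL}=2^{3/2}m\epsilon^3\gamma_i^\bullet(T_i)+O\{m\epsilon^4+\tau\epsilon(1+\|D_i\|)\}+o(1),\quad\bullet\in\{\mathrm M,\mathrm{GMM}\}.\tag{B.4}$$

**Proof.** Put $\bar g=\sum_jg_j$ and $V=\sum_jg_jg_j^\top$. Let $\lambda,\mu=O(\epsilon)$ be the multipliers at $x_i$. By Lemma A.3 and (A.11), both $\lambda$ and $V^{-1}\bar g$ equal $\lambda_0+O(\epsilon^2)$, where $\lambda_0=\sqrt2\,\epsilon\,\Omega_i^{-1/2}T_i$.

*ETEL.* Let $p_j$ be the ETEL probabilities and $q_j=1/\{n(1+\lambda^\top g_j)\}$ the EL probabilities. Put $r_j=\log(p_j/q_j)=O(\epsilon)$. Since $\sum_je^{r_j}=n\sum_jp_j(1+\lambda^\top g_j)=n$,
$$R_i^{\rm ETEL}-R_i^{\rm EL}=\sum_j(e^{r_j}-1-r_j)=\{\tfrac12+O(\epsilon)\}\sum_jr_j^2 .$$
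The number $r_j$ differs from $\log(1+\lambda^\top g_j)$ by an affine function of $g_j$. Moreover $n(p_j-q_j)=\{1+O(\epsilon)\}r_j$, and $\sum_j(p_j-q_j)(1,g_j^\top)=0$. So $(r_j)$ is the residual of a weighted least-squares fit with weights $1+O(\epsilon)$. Therefore
$$R_i^{\rm ETEL}-R_i^{\rm EL}=\{\tfrac12+O(\epsilon)\}\min_{b_0,b}\sum_j\{\log(1+\lambda^\top g_j)-b_0-b^\top g_j\}^2.\tag{B.5}$$
Replacing the logarithm by its quadratic Taylor polynomial changes the minimum by $O(m\epsilon^5)$. The regressors $(n^{-1/2},V^{-1/2}g_j)$ have Gram matrix $I+O(\epsilon)$. The right side of (B.5) thus equals
$$\frac18\Big[\sum_j(\lambda^\top g_j)^4-\Big\|V^{-1/2}\sum_j(\lambda^\top g_j)^2g_j\Big\|^2-\frac{(\lambda^\top V\lambda)^2}n\Big]+O(m\epsilon^5).$$
The last term in brackets is $O(n^{-1}\log^2n)$, and (A.11) gives (B.3).

*Preliminaries for (B.4).* Taylor expansion gives $R_i^{\rm EL}=\frac12\bar g^\top V^{-1}\bar g+\frac13\sum_j(\lambda_0^\top g_j)^3+O(m\epsilon^4)$. For any symmetric matrix $N=V+O(m\epsilon)$, it follows that
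$$\tfrac12\bar g^\top N^{-1}\bar g-R_i^{\rm EL}=\tfrac12\lambda_0^\top(V-N)\lambda_0-\tfrac13\sum_j(\lambda_0^\top g_j)^3+O(m\epsilon^4).\tag{B.6}$$
Put $\delta=y_i-x_i$. Lemma A.1(c) and (A.1) give $\delta=m^{-1}\Delta^{-1}\sum_jE_{ij}x_j+O(\epsilon^2)$. Regressing this sum on $S_i$ yields
$$\delta=\sqrt2\,\epsilon\,B_iT_i+m^{-1/2}D_i'+O(\epsilon^2),\tag{B.7}$$
where $D_i'=m^{-1/2}\sum_jE_{ij}(\Delta^{-1}x_j-B_iz_{ij})$ is a residual sum.

*GMM.* Take $N=\sum_jg_{ij}(y_i)g_{ij}(y_i)^\top$. Since
$$g_{ij}(y_i)=g_j\Big\{1+\frac{\partial_tw_{ij}}{w_{ij}}x_j^\top\delta+O(\epsilon^2)\Big\}+O(\rho\epsilon),$$
we have
$$\tfrac12\lambda_0^\top(V-N)\lambda_0=-\sum_j(\lambda_0^\top g_j)^2\frac{\partial_tw_{ij}}{w_{ij}}x_j^\top\delta+O(m\epsilon^4+\rho m\epsilon^3).$$
Here $\rho m\epsilon^3\le n^{-1/2}\log^{3/2}n\to0$. Inserting (B.7) and (A.11) into (B.6) proves (B.4).

*M.* Put $\tilde e_j=A_{ij}-\rho x_i^\top y_j$, and let a tilde on $w$ denote evaluation at $(y_i^\top y_j,x_i^\top y_j)$. Take
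$$N=-\nabla^2\ell_i(x_i)=\sum_j(\rho\tilde w_j-\tilde e_j\partial_t\tilde w_j)y_jy_j^\top .$$
By (4.1), $N=V+O(m\epsilon)$. The third derivative of $\ell_i$ at $x_i$ is $-2\rho\sum_j\partial_tw_{ij}x_j^{\otimes3}+O(m\epsilon)$, and the fourth is $O(m)$ nearby. Hence
$$R_i^{\rm M}=\tfrac12\bar g^\top N^{-1}\bar g-\tfrac13\rho\sum_j\partial_tw_{ij}(\lambda_0^\top x_j)^3+O(m\epsilon^4).\tag{B.8}$$

In $V-N$, replace $y_j$ by $x_j$, keeping the factor $y_i$ in the first argument of $w$. The cost is at most $C\sum_j(|E_{ij}|+\rho)\|y_j-x_j\|$. This is $O(\sqrt m+m\epsilon^2)$: pass to $y_j^{\{i\}}$ by Lemma A.1(b), apply (A.1) with $L=O(\epsilon)$, and bound the conditional mean by Lemma A.1(a). Expanding in $\delta$, and using (A.1) and (4.1), now gives
$$V-N=\sum_j\{(E_{ij}^2-\sigma_{ij}^2)w_{ij}^2+E_{ij}\partial_tw_{ij}\}x_jx_j^\top+\rho\sum_j\partial_sw_{ij}(x_j^\top\delta)x_jx_j^\top+O(\sqrt m+m\epsilon^2).$$
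By regression on $S_i$, the first sum equals
$$\sum_j(w_{ij}^3\mathbb EE_{ij}^3+\rho\,\partial_tw_{ij})(\lambda_0^\top x_j)x_jx_j^\top+\sqrt m\,D_i''$$
for a residual sum $D_i''$. Under (4.1) we have $B_i=\Omega_i^{-1/2}$, so the leading term of (B.7) is $\lambda_0$. Combining (B.6) and (B.8), the leading term of $R_i^{\rm M}-R_i^{\rm EL}$ is
$$\frac16\sum_j\{w_{ij}^3\mathbb EE_{ij}^3+\rho(3\partial_sw_{ij}+\partial_tw_{ij})\}(\lambda_0^\top x_j)^3 .$$
This proves (B.4) with $D_i=(D_i',D_i'')$. ∎

### B.3 Proof of Theorem 4.2 and Corollary 4.1

Coverage is the event that $R_i^\bullet\le c_i$ for all $i$, and $c_i=c^*+o(1)$ uniformly by Theorem 4.1. The limit in Proposition A.4 is continuous in $t$, so uniform $o(1)$ terms can be ignored. With probability tending to one, all $T_i$ lie in a fixed ball containing the unit sphere. We compose $\kappa_i$ and $\gamma_i$ with the projection onto that ball, which makes them uniformly bounded and Lipschitz.

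*The coverage formulas.* Part (c) is Proposition A.4 with $f_i=0$ and $a=a'=0$. For (a), take $f_i=\frac12m\epsilon^4\kappa_i$ and use (B.3), noting that $m\epsilon^4=(\log^2n)/m$ is bounded. For (b), take $f_i=2^{3/2}m\epsilon^3\gamma_i$, which is bounded by assumption. Since $m\gg\log^2n$, both $m\epsilon^4$ and $\tau\epsilon$ tend to zero. So (B.4) and the two choices $a=\pm C\tau\epsilon$ give matching upper and lower bounds. As $f_i$ is odd, $\langle e^f\rangle=\langle\cosh f\rangle$.

*Below the thresholds.* Let $(s_n,P_i)$ be $(\frac12m\epsilon^4,\kappa_i)$ or $(2^{3/2}m\epsilon^3,\gamma_i)$. Then $s_n\to\infty$, and eventually $\langle|P|\rangle\ge p_0$ for some $p_0>0$. Lemma B.1 gives, with probability tending to one,
$$R_i^\bullet-R_i^{\rm EL}\ge s_n\{\Gamma_i-o(1)\},\qquad\Gamma_i=P_i(T_i)-C\|D_i\|/\tau .$$
Fix $t>0$. Each $P_i$ is nonnegative or odd, so Jensen's inequality gives $\langle e^{t^2P}\rangle\ge\frac12e^{t^2p_0}$. Apply Proposition A.4 once with no perturbation, and once with $f_i=t^2P_i$ and $a=-Ct^2/\tau$. With probability at least
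$$\exp(-\beta e^{-t})-\exp\big(-\tfrac12\beta e^{t^2p_0-t-1}\big)-o(1),$$
all rows have $R_i^{\rm EL}\le c^*+t$, and some row has $R_i^{\rm EL}+t^2\Gamma_i>c^*+t+1$. That row has $\Gamma_i>t^{-2}$, so $s_n\{\Gamma_i-o(1)\}\ge t^2\Gamma_i$ for large $n$. Hence $R_i^\bullet>c^*+t+1>c_i$, and coverage fails. Letting $t\to\infty$ shows that $\mathrm{CP}_n\to0$.

*The corollary.* If $s_n\to0$, then $\vartheta_n\to1$. Otherwise pass to a subsequence on which $s_n$ tends to infinity or to a positive limit. In the first case the coverage tends to zero. In the second, Jensen's inequality gives $\liminf\vartheta_n>1$. ∎

## C Proof of Theorem 4.3

For Bernoulli entries, $\mathbb EE_{ij}^r=\rho t_{ij}\{1+O(\rho)\}$ for $r=2,3,4$. Also $B_i=\Omega_i^{-1/2}$. Up to $O(\rho)$,
$$w_{ij}=t_{ij}^{-1},\qquad\partial_sw_{ij}=(\nu-1)t_{ij}^{-2},\qquad\partial_tw_{ij}=-\nu\,t_{ij}^{-2}.$$

*Parts (c) and (d).* Put $\chi_i(u)=n^{-1}\sum_j(u^\top\Omega_i^{-1/2}x_j)^3/t_{ij}^2$. Substitution gives
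$$\gamma_i^{\rm GMM}=(\nu-\tfrac13)\chi_i+O(\rho),\qquad\gamma_i^{\rm M}=\tfrac13(\nu-1)\chi_i+O(\rho).\tag{C.1}$$
If the coefficient of $\chi_i$ vanishes, then $\vartheta_n\to1$ in Theorem 4.2(b), because $\rho m\epsilon^3\to0$. This proves (d).

At the bounded vector $u=\Omega_i^{1/2}x_i$, we have $\chi_i(u)=n^{-1}\sum_jt_{ij}\ge c_0$. All norms on cubic forms are equivalent, so $\langle|\chi|\rangle\ge1/C$. Along any subsequence with $m\lesssim\log^3n$ we have $\rho\to0$, and then $\liminf\langle|\gamma|\rangle>0$. Part (c) follows from Theorem 4.2 and Corollary 4.1.

*Part (b).* As above, it suffices to show that $\liminf\langle\kappa\rangle>0$ when $\rho\to0$. Suppose not. Then there are a subsequence and indices $i_n$ with $\int_{\mathbb S}\kappa_{i_n}\to0$ and $x_{i_n}\to x$. Let $F$ be the limiting latent distribution, and put $\zeta(y)=y/(x^\top y)$. The inner products are bounded below, so all the relevant moments converge. We obtain
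$$\min_b\int\{(v^\top\zeta(y))^2-b^\top\zeta(y)\}^2\,x^\top y\,F(dy)=0\quad\text{for every }v .$$
Thus the linear functions on $\mathcal Z=\zeta(\operatorname{supp}F)$ are closed under squaring, and hence under products. They include the constants, since $x^\top\zeta=1$. So the polynomials on $\mathcal Z$ form a space of dimension at most $d$. Polynomials interpolate arbitrary values at any $d+1$ points, so $\mathcal Z$ has at most $d$ points. Then $F$ is supported on $d$ rays, a contradiction.

*Part (a).* By Theorem 4.2(a) and a subsequence argument, we may assume $m\le\log^3n$, so that $n\rho^2\to0$. Write $x_j=\|x_j\|v_{k(j)}$ with unit vectors $v_1,\dots,v_d$. Since $\Delta\preceq C_0^2\sum_kv_kv_k^\top$, the matrix $[v_1,\dots,v_d]$ has a bounded inverse. W.h.p. the same is true of the matrix with columns
$$\xi_k=(y_i^\top v_k)^{\nu-1}(x_i^\top v_k)^{-\nu}v_k .$$
Up to $O(\rho)$, the weight (4.2) is homogeneous of degree $-1$. Therefore
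$$g_j=A_{ij}\xi_{k(j)}+O(A_{ij}\|y_j-x_j\|+\rho).$$
The function $\varrho(g)=\log(1+\lambda^\top g)-\lambda^\top g$ vanishes at zero and is $O(\epsilon^2)$-Lipschitz on bounded sets. Choose $b=O(\epsilon^2)$ with $b^\top\xi_k=\varrho(\xi_k)$ for $k=1,\dots,d$. Then $\varrho(g)-b^\top g$ vanishes at $0,\xi_1,\dots,\xi_d$, so
$$|\varrho(g_j)-b^\top g_j|\le C\epsilon^2(A_{ij}\|y_j-x_j\|+\rho).$$
Insert this fit into (B.5). Using $A_{ij}\le|E_{ij}|+\rho$ and $\rho\|Y-X\|_F^2=O(1)$, we get
$$0\le R_i^{\rm ETEL}-R_i^{\rm EL}\le C\epsilon^4(H_i+1).$$
Proposition A.4 with $f_i=0$, $a=0$ and $a'\in\{0,C\epsilon^4\}$, together with Theorem 4.1(b), gives $\mathrm{CP}_n\to1-\alpha$. ∎

## References

Abbe, E., Fan, J., Wang, K., and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 48:1452–1474.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 44:2479–2506.

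Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.*, 49:311–323.

Camponovo, L. and Otsu, T. (2011). On Bartlett correctability of empirical likelihood in generalized power divergence family. Cowles Foundation Discussion Paper 1825.

Cape, J., Tang, M., and Priebe, C. E. (2019). Signal-plus-noise matrix models: eigenvector deviations and fluctuations. *Biometrika*, 106:243–250.

Chang, J. and Cape, J. (2025). Extreme value theory for singular subspace estimation in the matrix denoising model. arXiv:2507.19978.

Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. *J. Econometrics*, 115:293–346.

Fan, J., Hall, P., and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? *J. Amer. Statist. Assoc.*, 102:1282–1288.

Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. *Econometrica*, 69:1661–1672.

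Lazar, N. A. (2003). Bayesian empirical likelihood. *Biometrika*, 90:319–326.

Mykland, P. A. (1995). Dual likelihood. *Ann. Statist.*, 23:396–421.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.*, 18:90–120.

Schennach, S. M. (2005). Bayesian exponentially tilted empirical likelihood. *Biometrika*, 92:31–46.

Woodroofe, M. (1978). Large deviations of likelihood ratio statistics with applications to sequential testing. *Ann. Statist.*, 6:72–84.

Wu, D. and Xie, F. (2022). Statistical inference of random graphs with a surrogate likelihood function. arXiv:2207.01702.

Xie, F. (2021). Entrywise limit theorems of eigenvectors for signal-plus-noise matrix models with weak signals. arXiv:2106.09840.

Xie, F. and Huang, H.-H. (2026). Subspace inference for multilayer latent space networks: intrinsic geometry and one-step estimator. arXiv:2611.26985.

Xie, F. and Wu, D. (2022). Eigenvector-assisted statistical inference for signal-plus-noise matrix models. arXiv:2203.16688.

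Xie, F. and Zhang, Y. (2024). Higher-order entrywise eigenvectors analysis of low-rank random matrices: bias correction, Edgeworth expansion, and bootstrap. arXiv:2401.15033.
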